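# Stochastic Second-Order-Cone Complementarity Problems: The Sharp Stationarity Condition for Smoothing Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the smoothing sample average approximation of the expected residual minimization (ERM) formulation for stochastic second-order-cone complementarity problems (SSOCCP). Lin, Luo, Zhang and Zhang proved that accumulation points of its stationary points are Clarke stationary with probability one. For the same method and under the same assumptions, we obtain an explicit sharper condition, called spectral stationarity. It differs from the Clarke condition as soon as one of the cones has dimension at least three. With probability one, a point is spectrally stationary if and only if it is a limit of points at which the gradients of the approximating objectives tend to zero. Every other locally uniform approximation by continuously differentiable functions also has all these limits, so the method is optimal in this respect. For exact stationary points of the method, we prove the converse and local uniqueness under a nondegeneracy condition, which holds after almost every linear perturbation of the objective. The convergence results are valid on every symmetric cone.

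**Keywords** SSOCCP · ERM formulation · Monte Carlo approximation · smoothing · spectral stationarity · symmetric cone

## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\Re^n$ be a product of second-order cones
$$\mathcal K^\nu:=\{(a_1,a_2)\in\Re\times\Re^{\nu-1}\mid \|a_2\|\le a_1\}.$$
Given a mapping $F$ and a random vector $\xi$ with support $\Omega$, the SSOCCP asks for $u=(x,y,z)\in\Re^n\times\Re^n\times\Re^l$ such that
$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad F(u,\xi)=0\quad a.e.\ \xi\in\Omega .$$

Its reformulations use the Jordan product, given on each block by $a\circ b:=(a^Tb,\ a_1b_2+b_1a_2)$, with identity $e$. Every $w$ has a spectral decomposition $w=\sum_j\lambda_jc_j$ along a Jordan frame $\{c_j\}$, and a scalar function $f$ acts by $f(w):=\sum_jf(\lambda_j)c_j$. For $\mu\ge0$, put
$$\Pi_\mu(w):=\tfrac12\big(w+(w^2+4\mu^2e)^{1/2}\big),\qquad \Phi^\mu(x,y):=x-\Pi_\mu(x-y),\qquad \Psi^\mu:=\|\Phi^\mu\|^2 .$$
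Thus $\Phi^0$ is the natural residual function, and $\Phi^\mu$ is its smoothing from [7]. We write $\Psi:=\Psi^0$, $w_\pm:=\Pi_0(\pm w)$ and $|w|:=w_++w_-$.

Lin et al. [12] introduced the ERM formulation
$$\min_u\ \theta(u):=h(u)+\Psi(x,y),\qquad h(u):=\mathbb E_\xi[\|F(u,\xi)\|^2].\tag{1}$$
They approximated it by
$$\min_u\ \theta^k(u):=h_k(u)+\Psi^{\mu_k}(x,y),\qquad h_k(u):=\frac1{N_k}\sum_{\xi^i\in\Omega_k}\|F(u,\xi^i)\|^2,\tag{2}$$
where $\Omega_k$ consists of $N_k\to\infty$ independent samples of $\xi$, and $\mu_k\to+0$. Their main convergence result [12, Theorem 2] says that, with probability one (w.p.1), accumulation points of stationary points of (2) satisfy $0\in\partial\theta(u)$. Here $\partial$ is the Clarke generalized gradient.

Other ERM models, with results on coercivity, error bounds and Monte Carlo approximation, were later studied in [17, 19, 23]. For programs with symmetric cone complementarity constraints, Yan and Fukushima [21] showed that smoothing gives Clarke-type stationary limits. The C-stationarity conditions for such programs in [5, 22] restrict the sign of an inner product of two multipliers. Stronger conclusions for smoothing, such as that of Fukushima and Pang [8] for the orthant, require second-order and nondegeneracy conditions on the iterates. Tian and Royset [18] recently proved uniform laws of large numbers for the Clarke and limiting subdifferentials of sample averages that are not smoothed.

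Describing a nonsmooth function by limits of gradients of smooth approximations goes back to Warga [20]. Such limits always include the limiting subgradients [16, Chapter 8]. The usual gradient consistency property places them inside the Clarke generalized gradient [2]. To our knowledge, the limits produced by (2) have not been determined between these two bounds.

In this paper, we determine them. The new information appears in blocks where $x^i=y^i$. Put $A:=\nabla_{x^i}h(u)$, $B:=\nabla_{y^i}h(u)$ and $\det a:=a_1^2-\|a_2\|^2$. In such a block, the limit must satisfy
$$\det A\,\det B\ge0,\qquad A^TB\ge\sqrt{\det A\,\det B}.\tag{3}$$
We call the complete system of conditions *spectral stationarity*. Our results are the following.

- Accumulation points of stationary points of (2) are spectrally stationary w.p.1. It is enough that the gradients tend to zero (Theorem 1).
- Let $f_k\to\theta$ locally uniformly, where the $f_k$ are *arbitrary* continuously differentiable functions. Then every spectrally stationary point is a limit of points $u^k$ with $\nabla f_k(u^k)\to0$ (Theorem 2).
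- Near a nondegenerate spectrally stationary point, problem (2) eventually has exactly one stationary point w.p.1. Nondegeneracy holds after almost every linear perturbation (Theorems 3 and 4).
- Spectral stationarity implies Clarke stationarity. The converse fails for an open set of affine problems on $\mathcal K^3$ (Theorem 5 and Example 1).

Section 2 contains the convergence analysis, and Section 3 compares the two conditions.

**Assumptions.** We keep the assumptions used in [12]. The set $\Omega$ is compact, and $F$ and its first two derivatives in $u$ are continuous in $(u,\xi)$. The strong law of large numbers holds along $\{\Omega_k\}$, as it does when these sets are initial segments of one independent sequence. Applying it on a countable dense set and using equicontinuity, we get, w.p.1,
$$h_k\to h,\quad\nabla h_k\to\nabla h,\quad\nabla^2h_k\to\nabla^2h\quad\text{uniformly on compact sets.}\tag{4}$$
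Every statement made w.p.1 below holds on this event. The proofs apply to any $C^2$ functions $h_k,h$ that satisfy (4), and no relation between $\mu_k$ and $N_k$ is needed.

**Jordan algebras.** Unless second-order cones are mentioned explicitly, $V=\Re^n$ may be any Euclidean Jordan algebra with $(a\circ b)^Tc=b^T(a\circ c)$, and $\mathcal K$ is its cone of squares. Define
$$L(a)b:=a\circ b,\qquad a\,\square\,b:=L(a\circ b)+L(a)L(b)-L(b)L(a),$$
$$\{abc\}:=(a\,\square\,b)c,\qquad P(a,c)b:=\{abc\},\qquad P(a):=P(a,a).$$
The rank of an element is the number of its nonzero spectral values. We use the following standard facts; see [6].

**(J1)** A Jordan frame gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. If $a=\sum a_ic_i$ and $b=\sum b_ic_i$, then $L(a)$ and $P(a,b)$ act on $V_{ij}$ as the scalars $(a_i+a_j)/2$ and $(a_ib_j+a_jb_i)/2$. Two elements $a,b$ share a frame if and only if $L(a)$ and $L(b)$ commute.

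**(J2)** We have $P(P(a)b)=P(a)P(b)P(a)$ and $P(\exp b)=\exp(2L(b))$. For $p\in\operatorname{int}\mathcal K$, the operator $P(p)$ is positive definite, maps $\mathcal K$ onto itself preserving rank, and satisfies $(P(p)s)^{-1}=P(p)^{-1}s^{-1}$. If $a^2=e$, then $P(a)$ is an orthogonal automorphism of the algebra.

**(J3)** We have $(a\,\square\,b)^T=b\,\square\,a$ and the commutator identity $[a\,\square\,b,\ c\,\square\,d]=\{abc\}\,\square\,d-c\,\square\,\{bad\}$.

The mapping $\Pi_\mu$ is nonexpansive, is analytic for $\mu>0$, and satisfies $\|\Pi_\mu(w)-w_+\|\le\mu\|e\|$. Set
$$\mathcal C_0:=\{(s,t)\in\mathcal K\times\mathcal K\mid s^Tt=0\},\qquad \mathcal C_\mu:=\{(s,\mu^2s^{-1})\mid s\in\operatorname{int}\mathcal K\}\quad(\mu>0).$$
The only pair in $\mathcal C_\mu$ with $s-t=w$ is $(\Pi_\mu(w),\Pi_\mu(-w))$. Hence
$$\Phi^\mu(x,y)=r\iff(x-r,\ y-r)\in\mathcal C_\mu.\tag{5}$$
By (J2), $\mathcal C_\mu$ is invariant under $(s,t)\mapsto(P(p)s,P(p)^{-1}t)$ for $p\in\operatorname{int}\mathcal K$.

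## 2 Spectral stationarity for the ERM formulation

For $w=\sum\lambda_jc_j$, let $c_w:=\sum_{\lambda_j=0}c_j$ and $Q_w:=P(c_w)$. By (J1), $Q_w$ is the orthogonal projection onto $V_w:=\ker L(|w|)$. This subspace is a Euclidean Jordan algebra with identity $c_w$ and cone $\mathcal K_w:=\mathcal K\cap V_w$.

**Definition 1** A pair $(A,B)\in V\times V$ is *aligned* if all eigenvalues of the operator $A\,\square\,B$ are real and nonnegative.

**Definition 2** For $x,y\in V$ and $w=x-y$, let $\Lambda(x,y)$ be the set of all $(X,Y)\in V\times V$ such that
$$X+Y=2\Phi^0(x,y),\qquad w_+\circ X=w_-\circ Y,\qquad (Q_wX,Q_wY)\text{ is aligned}.\tag{6}$$
A point $u=(x,y,z)$ is *spectrally stationary* for (1) if $0\in\nabla h(u)+\Lambda(x,y)\times\{0\}$.

### 2.1 Aligned pairs

We first make the last condition in (6) explicit.

**Lemma 1** *Let $\mathcal K$ be a product of second-order cones. Then $(Q_wX,Q_wY)$ is aligned if and only if the following hold for every block $i$.*

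*(i) If $w^i$ has exactly one zero spectral value, with spectral vector $c$, then $(c^TX^i)(c^TY^i)\ge0$. This includes the case $n_i=1$, $w^i=0$.*

*(ii) If $n_i\ge2$ and $w^i=0$, then $(A,B)=(X^i,Y^i)$ satisfies (3).*

*Proof* The operator $(Q_wX)\,\square\,(Q_wY)$ is block diagonal, and it vanishes on blocks with no zero spectral value. In case (i), its block is a positive multiple of $(c^TX^i)(c^TY^i)L(c)$, and $L(c)$ is nonzero and positive semidefinite.

In case (ii), let $J:=\operatorname{diag}(1,-1,\dots,-1)$. Direct calculation gives
$$A\,\square\,B=(A^TB)I+[A,\,-JB]\,[B,\,JA]^T,\qquad [B,\,JA]^T[A,\,-JB]=\begin{bmatrix}A^TB&-\det B\\ \det A&-A^TB\end{bmatrix}.$$
The eigenvalues are therefore $A^TB\pm\sqrt{(A^TB)^2-\det A\det B}$, together with $n_i-2$ copies of $A^TB$. They are real and nonnegative exactly when (3) holds. ∎

The next lemma connects alignment with the smoothing. Its proof borrows the minimal vector method of Kempf and Ness [11]; see [15] for real groups.

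**Lemma 2** *A pair $(A,B)$ is aligned if and only if, for every $\varepsilon>0$, there exist $q\in\operatorname{int}\mathcal K$ and $D\in V$ such that*
$$A-D=P(q)(B+D),\qquad\|D\|\le\varepsilon.$$

*Proof* Let $G$ be the group generated by the operators $P(p)$, $p\in\operatorname{int}\mathcal K$. By (J2), $P(ga)=gP(a)g^T$ for $g\in G$. Polarizing this identity gives
$$(gA)\,\square\,(g^{-T}B)=g\,(A\,\square\,B)\,g^{-1}.\tag{7}$$

Suppose that $A=P(q)B$ with $q\in\operatorname{int}\mathcal K$. With $p:=q^{1/2}$ and $Z:=P(p)B$, we have
$$A=P(p)Z,\qquad B=P(p)^{-1}Z.\tag{8}$$
By (7), $A\,\square\,B$ is similar to $Z\,\square\,Z=L(Z^2)$, which is positive semidefinite. So $(A,B)$ is aligned. Since the aligned pairs form a closed set, the "if" part follows.

Conversely, let $(A,B)$ be aligned. Let $(A_0,B_0)$ be a point of least norm in the closure of $\{(gA,g^{-T}B)\mid g\in G\}$. It is aligned by (7). The closure is invariant under $G$, so for every $b\in V$ the function
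$$\sigma\mapsto\|\exp(\sigma L(b))A_0\|^2+\|\exp(-\sigma L(b))B_0\|^2$$
is minimal at $\sigma=0$. Differentiation gives $A_0^2=B_0^2$.

It follows that $\{A_0B_0B_0\}=A_0\circ B_0^2=A_0^3$, and likewise $\{B_0A_0A_0\}=B_0^3$. By (J3),
$$[A_0\,\square\,B_0,\ (A_0\,\square\,B_0)^T]=A_0^3\,\square\,A_0-B_0\,\square\,B_0^3=L(A_0^4)-L(B_0^4)=0.$$
Thus $A_0\,\square\,B_0$ is normal. Its eigenvalues are real, so it is symmetric, which means that $L(A_0)$ and $L(B_0)$ commute. In a common frame, write $A_0=\sum a_jc_j$ and $B_0=\sum b_jc_j$. Each $a_jb_j$ is an eigenvalue of $A_0\,\square\,B_0$ and hence is nonnegative. Since also $a_j^2=b_j^2$, we get $A_0=B_0$.

We can therefore choose $g\in G$ with $\|gA-g^{-T}B\|\le2\varepsilon$. Put $q:=g^{-1}e$ and $S:=P(q)=g^{-1}g^{-T}$. The vector $D:=(I+S)^{-1}(A-SB)$ satisfies $A-D=S(B+D)$. Since $\|(I+S)^{-1}S^{1/2}\|\le\frac12$, we have
$$\|D\|\le\tfrac12\|S^{-1/2}(A-SB)\|=\tfrac12\|g(A-SB)\|=\tfrac12\|gA-g^{-T}B\|\le\varepsilon.\qquad∎$$

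### 2.2 Limits of stationary points

**Theorem 1** *The following holds with probability one. If $\nabla\theta^k(u^k)\to0$, then every accumulation point of $\{u^k\}$ is spectrally stationary for (1). In particular, this is so when each $u^k$ is a stationary point of (2).*

*Proof* Pass to a subsequence with $u^k\to\bar u$. Put
$$w^k:=x^k-y^k,\quad r^k:=\Phi^{\mu_k}(x^k,y^k),\quad s^k:=\Pi_{\mu_k}(w^k),\quad t^k:=\Pi_{\mu_k}(-w^k).$$
These converge to $\bar w:=\bar x-\bar y$, $\Phi^0(\bar x,\bar y)$, $\bar w_+$ and $\bar w_-$, respectively. Let $(X^k,Y^k):=\nabla\Psi^{\mu_k}(x^k,y^k)$. By (4), $\nabla_zh(\bar u)=0$ and
$$(X^k,Y^k)\to(X,Y):=-\nabla_{(x,y)}h(\bar u).$$

By (5), $\Psi^\mu(r+s,\ r+\mu^2s^{-1})=\|r\|^2$ for all $r\in V$ and $s\in\operatorname{int}\mathcal K$. We differentiate this identity in $r$ and in $s$. The derivative of $s\mapsto s^{-1}$ is $-P(s^{-1})$, so
$$X^k+Y^k=2r^k,\qquad X^k=P(t^k/\mu_k)Y^k.\tag{9}$$
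By (J1), $L(s^k)P(t^k/\mu_k)=L(t^k)$. Hence $s^k\circ X^k=t^k\circ Y^k$, and the two equations in (6) follow in the limit.

Let $\chi$ be a continuous scalar function with $\chi(0)=1$ that vanishes at the nonzero spectral values of $\bar w$. Then $Q_k:=P(\chi(w^k))\to Q_{\bar w}$. By (J1), $Q_k$ commutes with $P(t^k/\mu_k)$, so (9) gives
$$Q_kX^k=P(t^k/\mu_k)\,Q_kY^k.$$
By Lemma 2, the pair $(Q_kX^k,Q_kY^k)$ is aligned. So is its limit $(Q_{\bar w}X,Q_{\bar w}Y)$. ∎

### 2.3 Optimality among all smooth approximations

The converse of Theorem 1 rests on three lemmas. The first provides local coordinates.

Fix $\bar u$, and write $\bar w=\bar x-\bar y$, $\bar Q=Q_{\bar w}$ and $V_0=V_{\bar w}$. For $\eta=(r,b,z)\in V\times V_0^\perp\times\Re^l$ and $d\in V_0$, define
$$U_\mu(\eta,d):=\big(r+\exp(L(b))\,\Pi_\mu(\bar w+d),\ \ r+\exp(-L(b))\,\Pi_\mu(-\bar w-d),\ \ z\big).$$
With $\bar\eta:=(\Phi^0(\bar x,\bar y),0,\bar z)$, we have $U_0(\bar\eta,0)=\bar u$. By (5) and the invariance of $\mathcal C_\mu$, the value of $\Phi^\mu$ at $U_\mu(\eta,d)$ is $r$.

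**Lemma 3** *There exist an open ball about $(\bar\eta,0)$ and a neighborhood $\mathcal U$ of $\bar u$ with the following property. For all small $\mu\ge0$, the mapping $U_\mu$ is bi-Lipschitz, uniformly in $\mu$, from this ball onto an open set containing $\mathcal U$. It is a diffeomorphism if $\mu>0$.*

*Near $\bar u$, the set $\mathcal M:=\{u\mid\operatorname{rank}(x-y)=\operatorname{rank}\bar w\}$ is an analytic manifold of codimension $\dim V_0$, parametrized by $\eta\mapsto U_0(\eta,0)$.*

*Proof* The mapping $(r,w)\mapsto(r+\Pi_\mu(w),\ r+\Pi_\mu(-w))$ has the inverse $(x,y)\mapsto(\Phi^\mu(x,y),\ x-y)$. Both are Lipschitz uniformly in $\mu$. It therefore suffices to study the difference $w_\mu(b,d)$ of the first two components of $U_\mu$. We have
$$w_\mu(b,d)=\bar w+|\bar w|\circ b+d+R_\mu(b,d),\tag{10}$$
where
$$R_\mu(b,d)=\big[(\exp(L(b))-I)\Pi_\mu(\bar w+d)-b\circ\bar w_+\big]-\big[(\exp(-L(b))-I)\Pi_\mu(-\bar w-d)+b\circ\bar w_-\big].$$
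The linear part of (10) is a bijection from $V_0^\perp\times V_0$ onto $V$. The remainder vanishes at the origin, and its Lipschitz constant on the ball of radius $\rho$ is $O(\rho+\mu)$. The inverse function theorem for Lipschitz perturbations of a linear bijection gives the first assertion. A smooth bi-Lipschitz mapping has an injective derivative, which gives the second.

Finally, $(\bar w+d)_\pm=\bar w_\pm+d_\pm$. By (J2), $\operatorname{rank}w_0(b,d)=\operatorname{rank}\bar w+\operatorname{rank}d$. So $\mathcal M$ corresponds to $d=0$, and $U_0(\cdot,0)$ is analytic. ∎

For $\alpha,\beta\in V_0$, define the $C^2$ function
$$\Theta(\eta,\alpha,\beta):=h\big(r+\exp(L(b))(\bar w_++\alpha),\ r+\exp(-L(b))(\bar w_-+\beta),\ z\big)+\|r\|^2.\tag{11}$$
Then $\theta(U_0(\eta,d))=\Theta(\eta,d_+,d_-)$. In particular, $\theta$ is $C^2$ on $\mathcal M$.

If $\bar u$ is spectrally stationary, then at $(\bar\eta,0,0)$ we have
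$$\nabla_\eta\Theta=0,\qquad\nabla_\alpha\Theta=A:=\bar Q\nabla_xh(\bar u),\qquad\nabla_\beta\Theta=B:=\bar Q\nabla_yh(\bar u).\tag{12}$$
Indeed, the derivatives in $r$ and $b$ vanish by the two equations in (6), and $\nabla_zh(\bar u)=0$. Since $V_0$ is invariant under $A\,\square\,B$, the pair $(A,B)$ is aligned in the algebra $V_0$.

The second lemma shows that the nonsmooth function $w\mapsto Z^T|w|$ has the saddle structure of the quadratic form $w\mapsto Z^Tw^2$.

**Lemma 4** *Let $Z\in V$. Let $V_+$ be the sum of the eigenspaces of $L(Z)$ with nonnegative eigenvalues, and let $V_-:=V_+^\perp$. Then $Z^T|w|\ge0$ for $w\in V_+$, and $Z^T|w|\le0$ for $w\in V_-$.*

*Proof* The second assertion follows from the first applied to $-Z$. Write $Z=\sum\zeta_ic_i$ and let $w\in V_+$. By (J1), the Peirce component $w_{ij}$ vanishes whenever $\zeta_i+\zeta_j<0$. For $\tau>0$, put
$$c:=\sum_{\zeta_i<-\tau}c_i,\qquad c':=\sum_{\zeta_i>\tau}c_i.$$
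Since $Z=\int_0^\infty(c'-c)\,d\tau$, it suffices to prove that $|w|^Tc\le|w|^Tc'$.

The operator $P(c,e-c')$ is nonzero on $V_{ij}$ only if one of $\zeta_i,\zeta_j$ is less than $-\tau$ and the other is at most $\tau$. In that case $w_{ij}=0$. Hence
$$\{c\,w\,(e-c')\}=0.\tag{13}$$

Let $a:=\operatorname{sign}(w)$, with $\operatorname{sign}(0):=1$. Then $P(a)$ is a symmetric orthogonal automorphism that fixes $|w|$. Thus $\tilde c:=P(a)c'$ is an idempotent with $|w|^T\tilde c=|w|^Tc'$. Applying (J1) in a frame of $w$, we also have $P(a)L(|w|)=P(w,a)$. By (J3) and (13),
$$(|w|\circ c)^T(e-\tilde c)=\{w\,c\,a\}^T(e-c')=a^T\{c\,w\,(e-c')\}=0.$$
This says that $|w|^T(c\circ\tilde c)=|w|^Tc$. Consequently,
$$0\le|w|^T(c-\tilde c)^2=|w|^Tc+|w|^T\tilde c-2|w|^Tc=|w|^Tc'-|w|^Tc.\qquad∎$$

The third lemma is a local form of the linking argument behind the saddle point theorem of Rabinowitz [13].

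**Lemma 5** *Let $E=E_-\oplus E_+$ be an orthogonal decomposition of a Euclidean space, and let $T$ be a homeomorphism of $E$ with $T(0)=0$. Let $g$ be continuous, with $g(T(v))\le0$ for $v\in E_-$ and $g(T(v))\ge0$ for $v\in E_+$. Suppose that $C^1$ functions $g_k$ converge to $g$ uniformly on the closed ball $\mathbb B$ of radius $2$ about the origin. Then $\min_{\mathbb B}\|\nabla g_k\|\to0$.*

*Proof* After changing $g_k$ by at most $1/k$ in $C^1(\mathbb B)$, we may assume that it is $C^\infty$. Suppose that $\|\nabla g_k\|\ge\gamma>0$ on $\mathbb B$ along a subsequence.

Choose $\rho>0$ such that $\|T(v)\|\le1$ on $\mathcal D:=\{v\in E_-\mid\|v\|\le\rho\}$. Then choose $\sigma\in(0,1)$ such that $\|T^{-1}(a)-v\|\le\rho$ whenever $v\in\mathcal D$ and $\|a-T(v)\|\le\sigma$.

Starting from $T(v)$, follow the vector field $-\nabla g_k/\|\nabla g_k\|$ for time $\sigma$, and call the endpoint $a_k(v)$. The mapping $a_k$ is continuous on $\mathcal D$, and
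$$\|a_k(v)-T(v)\|\le\sigma,\qquad g_k(a_k(v))\le g_k(T(v))-\gamma\sigma.$$
By uniform convergence, $g(a_k(v))<0$ for all $v\in\mathcal D$ when $k$ is large.

Let $\pi$ be the orthogonal projection onto $E_-$. The mapping $v\mapsto\pi\big(v-T^{-1}(a_k(v))\big)$ sends $\mathcal D$ into itself, so it has a fixed point by Brouwer's theorem. At this point $T^{-1}(a_k(v))\in E_+$, and hence $g(a_k(v))\ge0$. This is a contradiction. ∎

**Theorem 2** *Let $\bar u$ be spectrally stationary for (1). Let $f_k$ be any $C^1$ functions that converge to $\theta$ uniformly on a neighborhood of $\bar u$. Then there exist points $u^k\to\bar u$ with $\nabla f_k(u^k)\to0$.*

*In particular, with probability one, a point $\bar u$ is spectrally stationary if and only if there exist $u^k\to\bar u$ with $\nabla\theta^k(u^k)\to0$.*

*Proof* For $\delta=(\delta_x,\delta_y,\delta_z)$, put $d(\delta):=\bar Q(\delta_x-\delta_y)$. By Lemma 3, for small $\delta$ we can write $\bar u+\delta=U_0(\eta,d)$ with $\|(\eta-\bar\eta,d)\|=O(\|\delta\|)$. Applying $\bar Q$ to (10) gives $d=d(\delta)+O(\|\delta\|^2)$. Hence, by (12),
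$$\theta(\bar u+\delta)=\theta(\bar u)+g(\delta)+o(\|\delta\|),\qquad g(\delta):=A^Td(\delta)_++B^Td(\delta)_-.$$
Choose $\rho_k\to+0$ so slowly that the uniform error of $f_k$ near $\bar u$ is $o(\rho_k)$. Then
$$g_k(\delta):=\rho_k^{-1}\big(f_k(\bar u+\rho_k\delta)-\theta(\bar u)\big)$$
converges to $g$ uniformly on $\mathbb B$, and $\nabla g_k(\delta)=\nabla f_k(\bar u+\rho_k\delta)$. It remains to show that $\min_{\mathbb B}\|\nabla g_k\|\to0$.

If $V_0=\{0\}$, then $g=0$ and Lemma 5 applies directly. Otherwise, fix $\varepsilon>0$. By Lemma 2 and (8), applied in $V_0$, there exist $D,Z\in V_0$ and $p$ in the relative interior of $\mathcal K_{\bar w}$ such that
$$A-D=P(p)Z,\qquad B+D=P(p)^{-1}Z,\qquad\|D\|\le\varepsilon.$$
Here $P(p)$ is regarded as an operator on $V_0$. Put
$$\tilde g(\delta):=g(\delta)-D^Td(\delta)=(A-D)^Td(\delta)_++(B+D)^Td(\delta)_-.$$

Decompose $\delta$ orthogonally as $(d/2,-d/2,0)+\delta'$, where $d=d(\delta)$ and $d(\delta')=0$. In the coordinates $(d,\delta')$, define
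$$T(\omega,\delta'):=\big(P(p)^{-1}\omega_+-P(p)\omega_-,\ \delta'\big).$$
The vectors $P(p)^{-1}\omega_+$ and $P(p)\omega_-$ lie in $\mathcal K_{\bar w}$ and are orthogonal. They are therefore the positive and negative parts of their difference. It follows that $T$ is a homeomorphism, whose inverse is obtained by replacing $p$ with $p^{-1}$. It also follows that
$$\tilde g(T(\omega,\delta'))=Z^T\omega_++Z^T\omega_-=Z^T|\omega|.$$

Let $V_\pm\subset V_0$ be the subspaces that Lemma 4 gives for $Z$. Then Lemma 5 applies to $\tilde g$ and the functions $g_k-D^Td(\cdot)$, with
$$E_-=\{(\omega,0)\mid\omega\in V_-\},\qquad E_+=\{(\omega,\delta')\mid\omega\in V_+\}.$$
Since the gradient of $D^Td(\cdot)$ is $(D,-D,0)$, we obtain $\limsup_k\min_{\mathbb B}\|\nabla g_k\|\le\sqrt2\,\varepsilon$. As $\varepsilon$ is arbitrary, the first assertion follows.

By (4), $\theta^k\to\theta$ locally uniformly w.p.1. The second assertion thus follows from the first and Theorem 1. ∎

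**Corollary 1** *The set $\Lambda(x,y)$ consists exactly of the limits of $\nabla\Psi^\mu(x',y')$ along sequences $(x',y',\mu)\to(x,y,+0)$. In particular, $\Lambda$ has a closed graph. For any sequence of $C^1$ functions converging locally uniformly to $\Psi$, the corresponding set of limits of gradients contains $\Lambda(x,y)$.*

*Proof* Given $(X,Y)$, apply Theorems 1 and 2 with $h=h_k=-X^Tx-Y^Ty$. The graph is closed because it is an outer limit of sets. ∎

### 2.4 Exact stationary points

Theorem 2 cannot assert that $\nabla f_k(u^k)=0$. Even in the smooth case a stationary point may disappear, as it does when $\sigma^3$ is approximated by $\sigma^3+\sigma/k$. For problem (2), the following condition rules this out.

**Definition 3** A pair $(A,B)\in V_w\times V_w$ is *regular* if it has the form (8) in the algebra $V_w$, where $p$ is in the relative interior of $\mathcal K_w$ and $L(Z)$ is nonsingular on $V_w$. When $V_w=\{0\}$, the zero pair is regular. A spectrally stationary point $\bar u$ is *nondegenerate* if the pair $(A,B)$ in (12) is regular and the Hessian of $\theta|_{\mathcal M}$ at $\bar u$ is nonsingular.

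On the orthant, regularity means that $A_jB_j>0$ whenever $x_j=y_j$. For programs with ordinary complementarity constraints, nondegenerate C-stationary points are studied in [10, 14], and Bouza and Still [1] obtained local uniqueness results for smoothing.

**Theorem 3** *Let $\bar u$ be a nondegenerate spectrally stationary point of (1). With probability one, there is a neighborhood of $\bar u$ that contains exactly one stationary point $u^k$ of (2) for all large $k$, and $u^k\to\bar u$.*

*Proof* Write $\mu=\mu_k$. Define $\Theta_k$ by (11), replacing $h$ with $h_k$ and $\bar w_\pm$ with $\Pi_\mu(\pm\bar w)-\mu c_{\bar w}$. By (4), $\Theta_k\to\Theta$ in $C^2$ on compact sets.

The substitution $d=\mu(q^{-1}-q)$, with the inverse taken in $V_0$, is a diffeomorphism from the relative interior of $\mathcal K_{\bar w}$ onto $V_0$. Since $\bar w$ and $d$ have orthogonal spectral supports, it gives
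$$\theta^k(U_\mu(\eta,d))=\Theta_k(\eta,\mu q^{-1},\mu q).$$
By Lemma 3, the stationary points of (2) near $\bar u$ correspond to zeros of
$$H_k(\eta,q):=\big(\nabla_\eta\Theta_k,\ \ \nabla_\alpha\Theta_k-P(q)\nabla_\beta\Theta_k\big),$$
where the gradients are evaluated at $(\eta,\mu q^{-1},\mu q)$. If $V_0=\{0\}$, the variable $q$ and the second component are absent.

(1) *Existence.* Let $p$ and $Z$ be as in Definition 3, and put $\bar q:=p^2$. Near $(\bar\eta,\bar q)$, the mappings $H_k$ converge in $C^1$ to
$$H(\eta,q):=\big(\nabla_\eta\Theta(\eta,0,0),\ \ \nabla_\alpha\Theta(\eta,0,0)-P(q)\nabla_\beta\Theta(\eta,0,0)\big).$$
By (8) and (12), $H(\bar\eta,\bar q)=0$. The Jacobian of $H$ at this point is block triangular. Its first diagonal block is the Hessian of $\theta|_{\mathcal M}$, which is nonsingular.

For the second block, write $q=P(p)q'$. By (J2), $P(q)B=P(p)P(q')Z$. The derivative of this expression in $q'$ at the identity of $V_0$ is $2P(p)L(Z)$, which is also nonsingular. Hence, for large $k$, $H_k$ has exactly one zero in a fixed ball about $(\bar\eta,\bar q)$, and this zero tends to $(\bar\eta,\bar q)$. It gives stationary points $u^k\to\bar u$.

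(2) *Uniqueness.* Take any stationary points of (2) that converge to $\bar u$ along a subsequence, and let $(\eta_k,q_k)$ be their coordinates. By Lemma 3, $\eta_k\to\bar\eta$ and $d_k\to0$. Hence $\mu_kq_k\to0$ and $\mu_kq_k^{-1}\to0$. We claim that $q_k\to\bar q$.

Write $q_k=P(p)\exp\ell_k$ in $V_0$. By (J2), the second component of $H_k=0$ becomes
$$A_k=\exp(2L(\ell_k))B_k,\qquad A_k:=P(p)^{-1}\nabla_\alpha\Theta_k\to Z,\qquad B_k:=P(p)\nabla_\beta\Theta_k\to Z.$$
Thus $A_k-B_k=\tanh(L(\ell_k))(A_k+B_k)$. Since $\|\tanh(L(\ell_k))\|\le1$, we get $\tanh(L(\ell_k))Z\to0$.

Let $\rho_k:=\|L(\ell_k)\|$. When $\rho_k>0$, the concavity of $\tanh$ on $[0,\infty)$ gives
$$\|\tanh(L(\ell_k))Z\|\ge\frac{\tanh\rho_k}{\rho_k}\,\|\ell_k\circ Z\|\ge\kappa\tanh\rho_k.$$
Here $\kappa>0$ is independent of $k$, because $L(Z)$ is nonsingular. Therefore $\rho_k\to0$, so $\ell_k\to0$, and the claim follows.

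If no neighborhood had the asserted uniqueness property, there would be two distinct stationary points for each $k$ in some subsequence, both converging to $\bar u$. By the claim, their coordinates would eventually lie in the ball of part (1). This contradicts the uniqueness of the zero in that ball. ∎

**Theorem 4** *Subtract $v^Tu$ from the objectives of (1) and (2). For almost every $v\in\Re^{2n+l}$, all spectrally stationary points of the perturbed problem (1) are nondegenerate.*

*For such $v$, the following holds with probability one. Let $\mathcal B$ be a compact set with no spectrally stationary point on its boundary. Then $\mathcal B$ contains finitely many spectrally stationary points. For large $k$, they are in one-to-one correspondence with the stationary points of the perturbed problem (2) in $\mathcal B$, which converge to them.*

*Proof* By Lemma 3, the sets on which $\operatorname{rank}(x-y)$ is constant are covered by countably many manifolds on which $\theta$ is $C^2$. On each of them, $\theta-v^Tu$ has only nondegenerate critical points for almost every $v$. This is the standard consequence of Sard's theorem in [9, Section 1.7]. Its proof uses a mapping between spaces of equal dimension, so $C^2$ smoothness suffices.

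We turn to regularity. For each $w$, the regular pairs form a semialgebraic subset of $V_w\times V_w$. By Lemma 2, they are dense in the aligned pairs, since $Z$ in (8) may be replaced with $Z+\sigma c_w$ for small $\sigma$. The frontier $\operatorname{cl}S\setminus S$ of a nonempty semialgebraic set $S$ has smaller dimension than $S$ [4]. Hence the aligned pairs that are not regular form a set of dimension less than $2\dim V_w$.

Consider the semialgebraic set
$$\Sigma:=\{(x,y,X,Y)\mid(X,Y)\in\Lambda(x,y),\ (Q_{x-y}X,Q_{x-y}Y)\text{ is not regular}\}.$$
By (5) and (6), a point of $\Sigma$ is determined by $(w,X,Y)$, where $w=x-y$. By Lemma 3, the vectors $w$ with $\dim V_w=j$ form a set of dimension at most $n-j$.

For such a $w$, the linear mapping $(X,Y)\mapsto w_+\circ X-w_-\circ Y$ has range $V_w^\perp$. Its kernel thus has dimension $n+j$, and it contains $V_w\times V_w$. So the fiber of $\Sigma$ over $w$ has dimension less than $n+j$, and therefore $\dim\Sigma<2n$.

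Regularity can fail only if $v=\nabla h(x,y,z)+(X,Y,0)$ for some $(x,y,X,Y)\in\Sigma$ and $z\in\Re^l$. These vectors $v$ form the image of a set of dimension less than $2n+l$ under a $C^1$ mapping, which is a null set. This proves the first assertion.

For the remaining $v$, the set of spectrally stationary points is closed by Corollary 1 and discrete by Theorem 3. It therefore meets $\mathcal B$ in a finite set. Theorem 3 gives exactly one stationary point of (2) near each of these points. By Theorem 1, there are no others in $\mathcal B$ for large $k$. ∎

## 3 Comparison between $\Lambda$ and $\partial\Psi$

We now show that Theorem 1 contains [12, Theorem 2], and we identify where it says more.

**Theorem 5** *(i) We have $\operatorname{co}\Lambda(x,y)=\partial\Psi(x,y)$ for all $(x,y)$. Hence spectrally stationary points are Clarke stationary.*

*(ii) Every local minimizer of (1) is spectrally stationary.*

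*(iii) Let $\mathcal K$ be a product of second-order cones. If no block has both $n_i\ge3$ and $x^i=y^i$, then $\Lambda(x,y)=\partial\Psi(x,y)$. If some $n_i\ge3$, then there are points at which the two sets differ.*

*Proof* (i) Limits of gradients of mollifications of $\Psi$ belong to $\partial\Psi$ [16, Theorem 9.67]. By Corollary 1, $\Lambda\subset\partial\Psi$.

For the reverse inclusion, let $r:=\Phi^0(x,y)$. The two equations in (6) are equivalent to
$$Y=2r-X,\qquad|w|\circ X=2w_-\circ r.\tag{14}$$
Outside a null set, $w$ has no zero spectral value. There $\Psi$ is smooth and (14) has a unique solution, so $\Lambda=\{\nabla\Psi\}$. The set $\partial\Psi$ is the convex hull of the limits of gradients taken outside any given null set [3, Theorem 2.5.1]. Since $\Lambda$ has a closed graph, $\partial\Psi\subset\operatorname{co}\Lambda$.

(ii) Let $\bar u$ be a local minimizer. Minimize $h+\Psi^\mu+\|u-\bar u\|^2$ over a small closed ball about $\bar u$. As $\mu\to+0$, the minimizers tend to $\bar u$, and the gradients of $h+\Psi^\mu$ at these points tend to zero. Now apply Theorem 1 with $h_k=h$.

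(iii) The set $\Lambda(x,y)$ is a product over the blocks. By (14) and Lemma 1, its factor is a point if $w^i$ has no zero spectral value, and a segment if $w^i$ has exactly one. If $n_i=2$ and $w^i=0$, the algebra of the block is isomorphic to $\Re\times\Re$, and the factor is a product of two segments. All these sets are convex, so (i) gives the first assertion. The second follows from Example 1 below, after padding the vectors with zeros. ∎

**Example 1** Let $\mathcal K=\mathcal K^3$ and $l=0$. Let $\xi$ be uniformly distributed on the unit ball of $\Re^3$, and let
$$F(x,y,\xi)=y-Mx-q-\xi,\qquad M=\operatorname{diag}(1,-1,1),\qquad q=(0,20,-1).$$
Consider the point $\bar x=\bar y=r:=(0,8,0)$. Here $\Phi^0(\bar x,\bar y)=r$ and $\mathbb E_\xi[F]=(0,-4,1)$. Hence
$$X:=-\nabla_xh=(0,8,2),\qquad Y:=-\nabla_yh=(0,8,-2).$$

For each of the eight vectors $a=(\pm4\sqrt2,\pm4,\pm4)$, we have
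$$(r+a)^T(r-a)=0,\qquad\det(r+a)\det(r-a)=0.$$
By Lemma 1, $(r+a,r-a)\in\Lambda(r,r)$. The pair $(X,Y)$ corresponds to $a=(0,0,2)$, which is interior to the convex hull of these eight vectors. By Theorem 5(i), $(\bar x,\bar y)$ is Clarke stationary.

On the other hand,
$$X^TY=60<68=\sqrt{\det X\det Y},$$
so the point is not spectrally stationary. By Theorem 1, w.p.1 it has a neighborhood in which (2) has no stationary point for large $k$, however $\mu_k\to+0$ and $N_k\to\infty$ are chosen.

This behavior persists under small changes of $(M,q)$. On the subspace $x=y$, the function $\theta$ is a strictly convex quadratic. Its minimizer $(r,r)$ and the corresponding pair $(X,Y)$ depend continuously on the data, and they satisfy $X+Y=2r$. By the chain rule,
$$\partial\Psi(r,r)=\{(2(I-W)r,\ 2Wr)\mid W\in\partial\Pi_0(0)\}.$$
The eight pairs above can therefore be moved continuously within $\partial\Psi(r,r)$, and $(X,Y)$ stays in their convex hull. The strict violation of (3) also persists.

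*Remark 1* For real symmetric matrices, $(A\,\square\,B)C=(ABC+CBA)/2$. The eigenvalues of this operator are $(\zeta_i+\zeta_j)/2$ for $i\le j$, where the $\zeta_i$ are the eigenvalues of $AB$. On the semidefinite cone, alignment thus means that the whole spectrum of the product $AB$ is real and nonnegative. The C-stationarity condition in [5] restricts only the sign of the trace of the corresponding product.

## 4 Conclusions

We have replaced Clarke stationarity in the convergence theorem of [12] by spectral stationarity, without changing the method or its assumptions. For second-order cones, the improvement is the explicit condition (3) in blocks with $x^i=y^i$ and $n_i\ge3$.

For iterates whose gradients tend to zero, the new condition describes the possible limits exactly, and no locally uniform $C^1$ approximation has fewer such limits. For exact stationary points of (2), we proved the converse at nondegenerate points, and hence after almost every linear perturbation.

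Our analysis uses the fact that $\xi$ does not enter the nonsmooth term of (1). It does not cover ERM models with a random argument inside the complementarity function, such as the one in [12, Section 3].
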